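# On the Level Sum of Two Nonconvex Functions on Dual Spaces

Claude

*Autonomous unpublished manuscript*

The Traoré–Volle theorem on the weak\* lower semicontinuity and exactness of the level sum is extended to nonconvex weak\* lower semicontinuous functions on the dual of a Fréchet space. Convexity is replaced by a translation invariance, which is void when the qualification cone is the whole space. At points where the level sum is finite, a weaker local condition is shown to be necessary and sufficient for both properties to persist under uniformly small perturbations in the same class of functions.

## 1. Introduction

Let $X$ be a real Fréchet space, for instance a Banach space, and let $h,k$ be proper weak\* lower semicontinuous (l.s.c.) functions on its dual $X^*$. Our subject is the problem

$$(\mathcal P)\qquad \text{minimize}\quad h(u)\vee k(u)\quad\text{for}\quad u\in X^*,$$

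with no convexity assumption. Here $\vee$ and $\wedge$ stand for maximum and minimum. Shift the argument of $h$ by a parameter $w$, and put $\varphi(u)=h(-u)$, $\psi=k$. The optimal value then becomes the *level sum* ([15], [16])

$$m(w)=(\varphi\underset{t}{+}\psi)(w)=\inf\{\varphi(u)\vee\psi(v): u+v=w\}. \tag{1}$$

It is *exact* at $w$ if the infimum is attained. The main theorem of Traoré and Volle ([18], Theorem 4.3) asserts that $m$ is proper, weak\* l.s.c. and exact when $X$ is a Banach space, $\varphi$ and $\psi$ are convex, and

$$\operatorname{cone}(\operatorname{dom}\varphi^*)-\operatorname{cone}(\operatorname{dom}\psi^*)\quad\text{is a closed linear space.} \tag{2}$$

Their proof rests on the theorem of Attouch and Brézis [1]. Within convex analysis the subject was pursued by Fitzpatrick and Simons [11], in Fréchet spaces by Zălinescu [22], and through closedness conditions in [2], [3]. Ernst and Théra [9] studied the necessity of the interiority condition for the epi-sum of convex functions.

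For nonconvex data, the usual criteria require some compactness. This may be the asymptotic compactness of one of the sets involved, in the line of Dieudonné's theorem ([8], [7], [21], [14]), or the existence of cluster points for nets of approximate solutions [10]. The closest precedent for our approach is Choquet's theorem [5] that two closed subsets of a salient weakly complete convex cone have a closed sum.

Two questions remain. Is convexity needed in the Traoré–Volle theorem? Is there a condition which is also necessary? We prove the following.

* Condition (2) suffices for **arbitrary** proper weak\* l.s.c. functions that are invariant under translation by the annihilator of the space in (2). The invariance is automatic for convex functions and void when that space is $X$ (Theorem 3.2). The Attouch–Brézis theorem extends in the same way (Corollary 3.3).
* Condition (2) can be weakened to the continuity of a seminorm attached to a point and a level (Theorem 3.1). If $X$ is separable, or is a reflexive Banach space, finiteness of this seminorm is enough. In some Banach spaces it is not (Example 6.5).
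* At a point where $m$ is finite, the weaker condition is **necessary and sufficient** for lower semicontinuity and exactness to survive all uniformly small, invariant, weak\* l.s.c. perturbations. It also gives the exact radius of stability (Theorem 4.1). For convex functions, (2) is therefore equivalent to the stable form of the Traoré–Volle conclusion (Proposition 5.2).

The necessity concerns this stable form only: two polyhedral cones in $\mathbb R^n$ have a closed sum whether or not (2) holds for their indicators.

The difficulty is that the Krein–Šmulian theorem, which reduces the convex Banach case to bounded sets, is no longer available. Even a linear bound on $\|u\|+\|v\|$ in terms of $\|u+v\|$ does not give weak\* lower semicontinuity (Example 6.4). As in Choquet's argument, we let unbounded nets converge to a linear form which is a priori only algebraic. The work consists in proving that this form is continuous.

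We now fix the notation. Dual spaces always carry their weak\* topology. We write

$$\varphi^*(x)=\sup_{u\in X^*}(\langle u,x\rangle-\varphi(u)),\qquad \operatorname{cone}(A)=\bigcup_{\lambda>0}\lambda A,$$

and $\{\varphi\le s\}$ for a level set. The indicator of $C\subset X^*$ is $I_C$. Its barrier cone is $b(C)=\{x\in X:\sup_{u\in C}\langle u,x\rangle<+\infty\}$, with $b(\emptyset)=X$. The l.s.c. hull of $m$ is $\overline m(w)=\sup_V\inf_V m$, where $V$ runs over the neighborhoods of $w$.

Throughout, $M$ is a closed linear subspace of $X$, with annihilator $M^\perp$. We denote by $\mathcal L(M)$ the set of proper l.s.c. functions on $X^*$ which are constant on each coset of $M^\perp$. Thus $\mathcal L(X)$ consists of all proper l.s.c. functions.

A Hausdorff space is *K-analytic* if it is a union of compact sets $K_\sigma$, $\sigma\in\mathbb N^{\mathbb N}$, with the following property: for each $\sigma$ and each open $O\supset K_\sigma$, there is $j$ such that $K_\tau\subset O$ whenever $\tau$ and $\sigma$ have the same first $j$ terms. Finite products of such spaces are K-analytic. We call $X$ *weakly K-analytic* if it is K-analytic in its weak topology. This class contains the separable Fréchet spaces, the reflexive Banach spaces, and all weakly compactly generated Banach spaces [17].

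Two classical results will be needed.

**Theorem 1.1** (Robinson–Ursescu; see [19]). *Let $M,Z$ be Fréchet spaces and let $A\subset M\times Z$ be a closed convex set containing the origin, whose projection on $M$ is absorbing. For every neighborhood $W$ of $0$ in $Z$, the projection of $A\cap(M\times W)$ on $M$ is a neighborhood of $0$.*

**Theorem 1.2** (Nikodym, Pettis; see [12], 29.14 and 9.9). *Let $M$ be a Fréchet space and let $S=\bigcup_{\sigma\in\mathbb N^{\mathbb N}}\bigcap_j F_{\sigma|j}$, where each $F_{\sigma|j}$ is a closed subset of $M$ depending only on the first $j$ terms of $\sigma$. Then $S$ has the Baire property. If $S$ is nonmeager, $S-S$ is a neighborhood of $0$.*

## 2. Nonconvex Marginal Functions on Dual Spaces

Let $Z$ be a second Fréchet space, $E$ any subset of $X^*\times Z^*$, and $w\in Z^*$. For $x\in X$ we set

$$p_{E,w}(x)=\inf_V\ \sup\{|\langle u,x\rangle| : (u,w')\in E,\ w'\in V\}\in[0,+\infty], \tag{3}$$

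where $V$ runs over the neighborhoods of $w$ and $\sup\emptyset=0$. This function is subadditive and absolutely homogeneous. We call it *continuous on $M$* if its restriction to $M$ is finite and continuous. Equivalently, it is bounded on a neighborhood of $0$ in $M$.

Our first result is a uniform boundedness principle along the weak\* neighborhood filter. For related principles along filters on $\mathbb N$, see [6].

**Theorem 2.1.** *The function $p=p_{E,w}$ is continuous on $M$ in each of the following cases:*

(a) *for every $x\in M$ there is $z\in Z$ such that $(x,z)\in b(E)$;*

(b) *$Z$ is weakly K-analytic and $p$ is finite on $M$.*

**Proof.** (a) The set

$$A=\{(x,z)\in M\times Z:\ \langle u,x\rangle+\langle w',z\rangle\le1\ \text{ for all }(u,w')\in E\}$$

is closed, convex, and contains the origin. Its projection on $M$ is absorbing by hypothesis. By Theorem 1.1 there is a symmetric neighborhood $U$ of $0$ in $M$ such that each $x\in U$ admits $z_x$ with $(x,z_x)\in A$ and $|\langle w,z_x\rangle|<1$.

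Given $x\in U$, the set
$$V=\{w':|\langle w',z_x\rangle|<1,\ |\langle w',z_{-x}\rangle|<1\}$$
is a neighborhood of $w$. If $(u,w')\in E$ and $w'\in V$, then $\langle u,\pm x\rangle\le2$. Hence $p\le2$ on $U$.

(b) Give $Z$ its weak topology. For $n\ge1$, let $A_n$ be the set of all $(x,z_1,\dots,z_n)\in M\times Z^n$ such that every $(u,w')\in E$ satisfies

$$|\langle u,x\rangle|\le n\qquad\text{or}\qquad\max_{j\le n}|\langle w'-w,z_j\rangle|\ge1.$$

As an intersection of closed sets, $A_n$ is closed. Let $S_n$ be its projection on $M$. Then $p\le n$ on $S_n$, and the finiteness of $p$ gives $M=\bigcup_nS_n$. By Baire's theorem we may fix $n$ such that $S_n$ is nonmeager.

Write $Z^n=\bigcup_\sigma K_\sigma$ as in the definition of K-analyticity. Let $F_{\sigma|j}$ be the closure in $M$ of the projection of

$$A_n\cap\Big(M\times\bigcup_{\tau|j=\sigma|j}K_\tau\Big).$$

We claim that $S_n=\bigcup_\sigma\bigcap_jF_{\sigma|j}$. The inclusion $\subset$ is immediate. Conversely, let $x\in M\setminus S_n$ and fix $\sigma$. The compact set $\{x\}\times K_\sigma$ misses the closed set $A_n$. Hence there are open sets $U\ni x$ and $O\supset K_\sigma$ such that $U\times O$ misses $A_n$. For some $j$, all $K_\tau$ with $\tau|j=\sigma|j$ lie in $O$, and so $x\notin F_{\sigma|j}$. This proves the claim.

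By Theorem 1.2, $S_n-S_n$ is a neighborhood of $0$ in $M$. On it we have $p\le2n$. □

Call *$(E,w)$-net* any net $(u_i,w_i)$ in $E$ with $w_i\to w$. The next lemma says what the continuity of (3) means for such nets. Its first part is akin to the passage from scalar to weak upper semicontinuity of multifunctions in [4], Chapter II.

**Lemma 2.2.** *Let $p=p_{E,w}$.*

(i) *If $p$ is continuous on $M$, every $(E,w)$-net has a subnet along which $u_i$ converges pointwise on $M$ to an element of $X^*$.*

(ii) *Otherwise, there are an $(E,w)$-net and a function $\theta:X^*\to\,]0,1]$, uniformly continuous for the topology of pointwise convergence on $M$, such that $\theta(u_i)\to0$.*

**Proof.** By compactness of $[-\infty,+\infty]^M$, every $(E,w)$-net has a subnet along which $u_i$ converges pointwise on $M$ to an extended-real-valued function $\ell$. Let $\Lambda$ be the set of all such limits. Each $\ell\in\Lambda$ satisfies $|\ell|\le p$, and is linear if it is finite-valued. Part (i) follows by the Hahn–Banach theorem.

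Let $x\in M$ with $p(x)>0$. For each neighborhood $V$ of $w$ and each $t\in\,]0,p(x)[$, choose $(u,w')\in E$ with $w'\in V$ and $|\langle u,x\rangle|>t$. This defines an $(E,w)$-net with $|\langle u_i,x\rangle|\to p(x)$. Thus $p(x)=|\ell(x)|$ for some $\ell\in\Lambda$.

If every $\ell\in\Lambda$ were finite and continuous, $p$ would therefore be finite on $M$ and equal there to $\sup_{\ell\in\Lambda}|\ell|$. By the Banach–Steinhaus theorem it would be continuous on $M$.

In case (ii), some $\ell\in\Lambda$ must consequently be infinite at a point $x$, or be a discontinuous linear form. In the first case put $x_n=x$ for all $n$. In the second, choose $x_n\to0$ in $M$ with $\ell(x_n)\ge1$. In both cases, no element of $X^*$ agrees with $\ell$ at all the $x_n$. Hence

$$\theta(u)=\sum_{n\ge1}2^{-n-2}\,\big|\arctan\langle u,x_n\rangle-\arctan\ell(x_n)\big|,$$

where $\arctan(\pm\infty)=\pm\pi/2$, takes its values in $]0,1]$. The series converges uniformly. So $\theta$ has the required uniform continuity, and it tends to $0$ along the net defining $\ell$. □

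We can now treat marginal functions.

**Theorem 2.3.** *Let $G:X^*\times Z^*\to\,]-\infty,+\infty]$ be l.s.c. and invariant under translation by $M^\perp\times\{0\}$, and put $g(w')=\inf_uG(u,w')$. Let $w\in Z^*$ and $s\in\mathbb R$ satisfy $\overline g(w)<s$. Assume that $p_{E,w}$ is continuous on $M$, where $E=\{G\le s\}$. Then there is $u\in X^*$ such that*

$$G(u,w)=g(w)=\overline g(w)\in\mathbb R.$$

**Proof.** Put $r=\overline g(w)\in[-\infty,s[$. There is an $(E,w)$-net with $\limsup G(u_i,w_i)\le r$. By Lemma 2.2 we may assume that $u_i$ converges pointwise on $M$ to some $u\in X^*$.

Fix a real $t>r$ and a finite dimensional subspace $F$ of $X$. Write $F=(F\cap M)\oplus F_1$. Since $F_1$ embeds in the Hausdorff locally convex space $X/M$, every linear form on $F_1$ is the restriction of an element of $M^\perp$. Choose $\eta_i\in M^\perp$ agreeing with $u-u_i$ on $F_1$. Then $u_i+\eta_i\to u$ pointwise on $F$, and eventually

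$$G(u_i+\eta_i,w_i)=G(u_i,w_i)\le t.$$

As $F$ is arbitrary, every neighborhood of $(u,w)$ meets the closed set $\{G\le t\}$. Hence $G(u,w)\le t$. Letting $t\downarrow r$ gives

$$G(u,w)\le r\le g(w)\le G(u,w).$$

The common value is finite because $G>-\infty$ and $r<s$. □

## 3. Lower Semicontinuity and Exactness of the Level Sum without Convexity

Let $\varphi,\psi\in\mathcal L(M)$ and $m=\varphi\underset{t}{+}\psi$. We apply Section 2 with $Z=X$ and

$$G(u,w')=\varphi(u)\vee\psi(w'-u).$$

This function is l.s.c. and invariant under $M^\perp\times\{0\}$, and its marginal function is $m$. For $E=\{G\le s\}$, the function (3) becomes

$$p_{s,w}(x)=\inf_V\ \sup\{|\langle u,x\rangle|:\ \varphi(u)\le s,\ \psi(v)\le s,\ u+v\in V\}. \tag{4}$$

For $s\in\mathbb R$ and $w\in X^*$ we consider three conditions:

$$\begin{aligned}
(A_s)&\qquad M\subset b(\{\varphi\le s\})-b(\{\psi\le s\});\\
(B_{s,w})&\qquad p_{s,w}\ \text{is continuous on }M;\\
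(C_{s,w})&\qquad p_{s,w}\ \text{is finite on }M.
\end{aligned}$$

If $a\in b(\{\varphi\le s\})$ and $c\in b(\{\psi\le s\})$, the identity

$$\langle u,a-c\rangle+\langle w',c\rangle=\langle u,a\rangle+\langle w'-u,c\rangle \tag{5}$$

shows that $(a-c,c)\in b(\{G\le s\})$. Theorem 2.1 therefore gives

$$(A_s)\Rightarrow(B_{s,w})\Rightarrow(C_{s,w}),\qquad\text{and}\quad (C_{s,w})\Rightarrow(B_{s,w})\ \text{ if $X$ is weakly K-analytic.} \tag{6}$$

**Theorem 3.1.** *Let $M$ be a closed subspace of a Fréchet space $X$, and let $\varphi,\psi\in\mathcal L(M)$. If $(B_{s,w})$ holds for some real $s>\overline m(w)$, then the level sum $m$ is finite, weak\* l.s.c. and exact at $w$.*

*In particular, $m$ is proper, weak\* l.s.c. and exact on $X^*$ in each of the following cases:*

(a) *$(A_s)$ holds for all $s$;*

(b) *$X$ is weakly K-analytic and $(C_{s,w})$ holds for all $s$ and $w$.*

**Proof.** The first assertion is Theorem 2.3. In cases (a) and (b) it applies, by (6), wherever $\overline m(w)<+\infty$. At the other points $m(w)=\overline m(w)=+\infty$, and both properties are trivial. Finally, $\operatorname{dom}m=\operatorname{dom}\varphi+\operatorname{dom}\psi$ is nonvoid. □

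This yields the nonconvex form of the Traoré–Volle theorem.

**Theorem 3.2.** *Let $\varphi,\psi$ be proper weak\* l.s.c. functions on the dual of a Fréchet space $X$. Assume that*

$$M=\operatorname{cone}(\operatorname{dom}\varphi^*)-\operatorname{cone}(\operatorname{dom}\psi^*)$$

*is a closed linear space and that $\varphi,\psi\in\mathcal L(M)$. The latter assumption is automatic if $M=X$, or if $\varphi$ and $\psi$ are convex.*

*Then $\varphi\underset{t}{+}\psi$ is proper, weak\* l.s.c. and exact on $X^*$. The same is true of $\varphi'\underset{t}{+}\psi'$ for all $\varphi'\ge\varphi$ and $\psi'\ge\psi$ in $\mathcal L(M)$.*

**Proof.** If $a\in\operatorname{dom}\varphi^*$, then $\langle u,a\rangle\le\varphi^*(a)+s$ on $\{\varphi'\le s\}$. Thus $\operatorname{cone}(\operatorname{dom}\varphi^*)\subset b(\{\varphi'\le s\})$, and likewise for $\psi$. The pair $(\varphi',\psi')$ therefore satisfies $(A_s)$ for all $s$, and Theorem 3.1 applies.

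It remains to check the invariance in the convex case. For $a\in\operatorname{dom}\varphi^*$, $c\in\operatorname{dom}\psi^*$ and $t>0$, the vectors $a-tc$ and $ta-c$ lie in $M$. Letting $t\to0$, we obtain

$$\operatorname{dom}\varphi^*\cup\operatorname{dom}\psi^*\subset M. \tag{7}$$

Hence $\varphi=\varphi^{**}$ and $\psi=\psi^{**}$ are constant on the cosets of $M^\perp$. □

The same method applies to the epi-sum $(\varphi\underset{e}{+}\psi)(w)=\inf\{\varphi(u)+\psi(v):u+v=w\}$.

**Corollary 3.3.** *Let $\varphi,\psi$ be proper weak\* l.s.c. functions on $X^*$ such that $M=\operatorname{cone}(\operatorname{dom}\varphi^*-\operatorname{dom}\psi^*)$ is a closed linear space. Assume that*

$$\varphi(u+\eta)+\psi(v-\eta)=\varphi(u)+\psi(v)\qquad\text{for all }u,v\in X^*,\ \eta\in M^\perp,$$

*which is automatic if $M=X$ or if both functions are convex. Then $\varphi\underset{e}{+}\psi$ is proper, weak\* l.s.c. and exact.*

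**Proof.** Take $G(u,w')=\varphi(u)+\psi(w'-u)$. For $a\in\operatorname{dom}\varphi^*$ and $c\in\operatorname{dom}\psi^*$, the expression (5) is at most $s+\varphi^*(a)+\psi^*(c)$ on $\{G\le s\}$. So Theorem 2.1(a) applies to every level set of $G$. We conclude by Theorem 2.3, as in the proof of Theorem 3.1.

In the convex case, each $\eta\in M^\perp$ takes a single value $\kappa$ on $\operatorname{dom}\varphi^*\cup\operatorname{dom}\psi^*$. By biconjugation, $\varphi(u+\eta)=\varphi(u)+\kappa$ and $\psi(v-\eta)=\psi(v)-\kappa$. □

## 4. Stability of the Level Sum

Let $\varphi,\psi\in\mathcal L(M)$ and $\varepsilon>0$. We call the pair *$\varepsilon$-stable at $w$* if $\varphi'\underset{t}{+}\psi'$ is l.s.c. and exact at $w$ for all $\varphi',\psi'\in\mathcal L(M)$ with

$$\varphi\le\varphi'\le\varphi+\varepsilon,\qquad\psi\le\psi'\le\psi+\varepsilon. \tag{8}$$

Adding the same constant to both functions affects neither property. One may thus equally well require $\varphi'$ and $\psi'$ to lie within $\varepsilon/2$ of $\varphi$ and $\psi$.

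**Theorem 4.1.** *Let $M$ be a closed subspace of a Fréchet space $X$, let $\varphi,\psi\in\mathcal L(M)$, and let $m(w)$ be finite. The pair is $\varepsilon$-stable at $w$ for some $\varepsilon>0$ if and only if $(B_{s,w})$ holds for some $s>m(w)$. More precisely, with $\sup\emptyset=0$,*

$$\sup\{\varepsilon>0:\ (\varphi,\psi)\text{ is $\varepsilon$-stable at }w\}=\sup\{s-m(w):\ s>m(w),\ (B_{s,w})\text{ holds}\}.$$

*If $X$ is weakly K-analytic, $(B_{s,w})$ may be replaced by $(C_{s,w})$.*

**Proof.** Fix a real $s>m(w)$. Suppose that $(B_{s,w})$ holds, and let $\varphi',\psi'$ satisfy (8) with $\varepsilon<s-m(w)$. Their level sets are contained in those of $\varphi,\psi$, so they too satisfy $(B_{s,w})$. Their level sum at $w$ is at most $m(w)+\varepsilon<s$. By Theorem 3.1, the pair $(\varphi,\psi)$ is $\varepsilon$-stable at $w$.

Suppose now that $(B_{s,w})$ fails, and let $\varepsilon>s-m(w)$. Lemma 2.2(ii) provides a function $\theta>0$ and nets $u_i,v_i$ with

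$$\varphi(u_i)\le s,\qquad\psi(v_i)\le s,\qquad u_i+v_i\to w,\qquad\theta(u_i)\to0.$$

Since $(w-v_i)-u_i\to0$, uniform continuity also gives $\theta(w-v_i)\to0$. Define

$$\begin{aligned}
\varphi'(u)&=(\varphi(u)+\varepsilon)\wedge\big(\varphi(u)\vee(s+\theta(u))\big),\\
\psi'(v)&=(\psi(v)+\varepsilon)\wedge\big(\psi(v)\vee(s+\theta(w-v))\big).
\end{aligned}$$

The function $\theta$ is weak\* continuous and constant on the cosets of $M^\perp$. Hence $\varphi',\psi'$ belong to $\mathcal L(M)$, and they satisfy (8). Let $m'$ be their level sum. From $\varphi'(u_i)\le s+\theta(u_i)$ and $\psi'(v_i)\le s+\theta(w-v_i)$ we get $\overline{m'}(w)\le s$.

On the other hand, if $u+v=w$, then $\varphi(u)\ge m(w)$ or $\psi(v)\ge m(w)$. Since $m(w)+\varepsilon>s$ and $\theta>0$, it follows that $\varphi'(u)\vee\psi'(v)>s$. So $m'$ cannot be both l.s.c. and exact at $w$, and the pair is not $\varepsilon$-stable.

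These two facts give the equivalence and the formula. The last assertion follows from (6). □

## 5. On Condition (2) in the Convex Case

We now compare our conditions when the data are convex. We use the Lagrange multiplier rule in the following form ([13], Section 8.3). Let $f$ be concave and $g_1,\dots,g_n$ convex, all real-valued on a convex set $\Omega$. Assume that all the $g_j$ are negative at some point, and that $f$ is bounded above on $\bigcap_j\{g_j\le0\}$. Then $f-\sum\lambda_jg_j$ is bounded above on $\Omega$ for suitable $\lambda_j\ge0$.

**Lemma 5.1.** *Let $\varphi,\psi\in\mathcal L(M)$ and $m(w)<s$. If $C=\{\varphi\le s\}$ and $D=\{\psi\le s\}$ are convex, then $(A_s)$, $(B_{s,w})$ and $(C_{s,w})$ are equivalent.*

**Proof.** By (6), it suffices to deduce $(A_s)$ from $(C_{s,w})$. Let $x\in M$. There are $y_1,\dots,y_n\in X$ such that $\langle u,x\rangle$ is bounded on the pairs $(u,v)\in C\times D$ satisfying $\pm\langle u+v-w,y_j\rangle\le1$ for all $j$. Since $w\in C+D$, some pair satisfies these inequalities strictly.

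The multiplier rule gives a linear combination $y$ of the $y_j$ such that $\langle u,x\rangle-\langle u+v,y\rangle$ is bounded above on $C\times D$. Thus $x-y\in b(C)$ and $-y\in b(D)$, so that $x\in b(C)-b(D)$. □

For quasiconvex functions, Theorem 4.1 can therefore be stated with $(A_s)$ in any Fréchet space. For convex functions we obtain a converse of the Traoré–Volle theorem.

**Proposition 5.2.** *Let $\varphi,\psi$ be convex, proper and weak\* l.s.c. Let $M$ be the closed linear span of $\operatorname{dom}\varphi^*\cup\operatorname{dom}\psi^*$, so that $\varphi,\psi\in\mathcal L(M)$. The following are equivalent:*

(a) *condition (2) holds;*

(b) *for some $\varepsilon>0$, the pair is $\varepsilon$-stable at some point where $m$ is finite;*

(c) *$m$ is proper and the pair is $\varepsilon$-stable at every point, for every $\varepsilon>0$;*

(d) *$\varphi'\underset{t}{+}\psi$ is weak\* l.s.c. and exact for every convex $\varphi'\in\mathcal L(M)$ with $\varphi'\ge\varphi$.*

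**Proof.** Under (a), the space in (2) equals $M$ by (7). Theorem 3.2 then gives (c) and (d). Clearly (c) implies (b).

Each of (b) and (d) implies that $(C_{s,w})$ holds for some $w$ and some real $s>m(w)$. For (b), this is Theorem 4.1. For (d), take any $w,s$ with $m(w)<s$, and suppose that $p_{s,w}(x)=+\infty$ for some $x\in M$. Replacing $x$ by $-x$ if necessary, we find nets with

$$\varphi(u_i)\vee\psi(v_i)\le s,\qquad u_i+v_i\to w,\qquad\langle u_i,x\rangle\to+\infty.$$

Put $\varphi'=\varphi\vee(s+e^{-\langle\cdot,x\rangle})$. The l.s.c. hull of $\varphi'\underset{t}{+}\psi$ is at most $s$ at $w$, whereas $\varphi'>s$ everywhere. This contradicts (d).

By Lemma 5.1, it remains to deduce (a) from $(A_s)$, where $s>m(w)\ge\inf\varphi\vee\inf\psi$. We adapt Lemma 4.2 of [18]. Fix $a_0\in\operatorname{dom}\varphi^*$ and $c_0\in\operatorname{dom}\psi^*$. Given $x\in M$, write

$$x-a_0+c_0=a-c,\qquad a\in b(\{\varphi\le s\}),\quad c\in b(\{\psi\le s\}).$$

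By the multiplier rule, $\langle\cdot,a\rangle-\lambda\varphi$ is bounded above on $\operatorname{dom}\varphi$ for some $\lambda\ge0$. Hence $(a+a_0)/(\lambda+1)\in\operatorname{dom}\varphi^*$. In the same way, $c+c_0\in\operatorname{cone}(\operatorname{dom}\psi^*)$. Thus $x=(a+a_0)-(c+c_0)$ belongs to the set in (2), which is therefore equal to $M$. □

## 6. Some Examples

Applied to indicators, Theorem 3.2 gives a closedness criterion. For convex sets in the dual of a Banach space it is contained in [20].

**Corollary 6.1.** *Let $C,D$ be nonvoid weak\* closed subsets of the dual of a Fréchet space $X$. If $b(C)-b(D)=X$, then $C+D$ is weak\* closed.*

The local condition also applies when the barrier cones carry no information.

**Example 6.2.** Let $H$ be an infinite dimensional Hilbert space, $X=H\times H$, and

$$C=\{(a,ta):a\in H,\ |t|\le\tfrac12\},\qquad D=\{(t'c,c):c\in H,\ |t'|\le\tfrac12\}.$$

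These sets are weakly closed, by compactness of $[-\frac12,\frac12]$. Each contains an infinite dimensional subspace. Each is also a union of lines through the origin which spans $X$, so that $b(C)=b(D)=\{0\}$.

If $(a,ta)+(t'c,c)=(w_1,w_2)$, then $a=(w_1-t'w_2)/(1-tt')$. Consequently

$$|\langle(a,ta),(x_1,x_2)\rangle|\le\tfrac43\sum_{i,j=1}^2|\langle w_i,x_j\rangle|.$$

Thus $(C_{s,w})$ holds with $M=X$, for all $s$ and $w$, whenever $\operatorname{dom}\varphi\subset C$ and $\operatorname{dom}\psi\subset D$. By Theorem 3.1(b), any two proper weakly l.s.c. functions with such domains have a proper, weakly l.s.c. and exact level sum.

The remaining examples show the role of the hypotheses.

**Example 6.3.** The invariance cannot be omitted from Theorem 3.2. On $\mathbb R$, the indicators of $\mathbb Z$ and $\sqrt2\,\mathbb Z$ satisfy (2) with $M=\{0\}$, but $\mathbb Z+\sqrt2\,\mathbb Z$ is not closed.

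**Example 6.4.** Norm estimates cannot replace our conditions. In $\ell^2$, with orthonormal basis $(e_n)_{n\ge0}$, let

$$C=\{\sqrt n\,(e_n+e_0):n\ge1\},\qquad D=\{\sqrt n\,(e_n-e_0):n\ge1\}.$$

Each slab $\{|\langle\cdot,e_0\rangle|<t\}$ contains finitely many points of these sets, so they are weakly closed. If $u\in C$ and $v\in D$ have indices $j$ and $n$, then

$$\|u\|+\|v\|\le2\sqrt{j+n}\le2\|u+v\|.$$

In particular $0\notin C+D$. However, $C+D$ contains the classical sequence $2\sqrt n\,e_n$, which has $0$ as a weak cluster point. Indeed, for $y_1,\dots,y_q\in\ell^2$, summability gives $\liminf_n n\sum_{j\le q}\langle e_n,y_j\rangle^2=0$. So $C+D$ is not weakly closed.

**Example 6.5.** Theorem 3.1(b) does not extend to all Banach spaces. Let $Y=\ell^1$, let $\Gamma$ be a Hamel basis of $Y$ made of unit vectors, and let $f:\Gamma\to[1,+\infty[$ be unbounded. Take $M=X=Y\times\ell^1(\Gamma)$. In $X^*=Y^*\times\ell^\infty(\Gamma)$, consider the nonvoid weak\* closed sets

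$$C=\{(y^*,\zeta):\ |\langle y^*,\gamma\rangle-f(\gamma)|\le f(\gamma)|\zeta(\gamma)|\ \text{ for all }\gamma\in\Gamma\},\qquad D=Y^*\times\{0\}.$$

Let $x=(y,g)\in X$, with $y=\sum y_\gamma\gamma$ a finite sum. For $u=(y^*,\zeta)\in C$,

$$|\langle u,x\rangle|\le\sum|y_\gamma|f(\gamma)(1+|\zeta(\gamma)|)+|\langle\zeta,g\rangle|.$$

For $v\in D$, the second component of $u+v$ is $\zeta$, so the right side is a weak\* continuous function of $u+v$. Hence $I_C,I_D$ satisfy $(C_{s,w})$ for all $s$ and $w$.

Since $f$ is unbounded, no element of $Y^*$ agrees with $f$ on $\Gamma$. Therefore $0\notin C+D$. We show that $0$ lies in the closure of this set.

Let $F$ be a finite dimensional subspace of $\ell^1(\Gamma)$. The coordinate functionals separate the points of $F$, so they span its dual. Subtracting a suitable finitely supported function from the constant $1$, we obtain $\zeta\in\ell^\infty(\Gamma)$ which annihilates $F$ and equals $1$ outside a finite set $J$. Choose $y^*\in Y^*$ agreeing with $f$ on $J$, and put $\lambda=1+\|y^*\|$.

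Then $(y^*,\lambda\zeta)\in C$. Indeed, the left side of the defining inequality vanishes on $J$, and outside $J$ it is at most $\|y^*\|+f(\gamma)\le\lambda f(\gamma)$. Thus $(0,\lambda\zeta)$ belongs to $C+D$ and annihilates $Y\times F$. As $F$ is arbitrary, every neighborhood of $0$ meets $C+D$.

## 7. Duality for the Problem of Minimizing the Max of Two Nonconvex Functions

For convex data, Theorem 7.2 of [18] expresses the value of $(\mathcal P)$ by means of a single linear multiplier. Without convexity, a maximum of finitely many linear forms takes its place. Consider

$$(\mathcal Q)\qquad\text{maximize}\quad d(F)=\inf_{u,v\in X^*}\Big(\big(h(u)\vee k(v)\big)+\max_{x\in F}\langle v-u,x\rangle\Big)$$

over the nonvoid finite subsets $F$ of $X$.

**Theorem 7.1.** *Let $h,k$ be proper weak\* l.s.c. functions on the dual of a Fréchet space $X$. Assume that*

$$M=\operatorname{cone}(\operatorname{dom}h^*)+\operatorname{cone}(\operatorname{dom}k^*)$$

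*is a closed linear space and that $h,k\in\mathcal L(M)$. Then $(\mathcal P)$ has an optimal solution, and*

$$\min(\mathcal P)=\sup(\mathcal Q)\in\mathbb R\cup\{+\infty\}.$$

**Proof.** Theorem 3.2 applies to $\varphi(u)=h(-u)$ and $\psi=k$. The value of $(\mathcal P)$ is $m(0)$, so it is attained and differs from $-\infty$. Moreover,

$$d(F)=\inf_w\Big(m(w)+\max_{x\in F}\langle w,x\rangle\Big)\le m(0).$$

Since $0\in M$, there are $a\in\operatorname{dom}\varphi^*$, $c\in\operatorname{dom}\psi^*$ and $\alpha,\beta>0$ with $\alpha+\beta=1$ and $\alpha a=\beta c$. Call this vector $x_0$, and put $\kappa=\alpha\varphi^*(a)+\beta\psi^*(c)$. Then

$$\langle u+v,x_0\rangle\le\alpha\varphi(u)+\beta\psi(v)+\kappa,$$

whence $m\ge\langle\cdot,x_0\rangle-\kappa$.

Let $t<m(0)$ be real. By weak\* lower semicontinuity, there is a nonvoid finite symmetric set $F_0\subset X$ such that $m(w)>t$ whenever $q(w):=\max_{x\in F_0}\langle w,x\rangle<1$. Choose $\lambda>0$ with $\lambda\ge t+\kappa$, and let $F=\{0,-x_0\}+\lambda F_0$. Then

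$$m(w)+\max_{x\in F}\langle w,x\rangle=m(w)+\max(0,-\langle w,x_0\rangle)+\lambda q(w).$$

This exceeds $t$ if $q(w)<1$, and is at least $\lambda-\kappa\ge t$ otherwise. Hence $d(F)\ge t$. □

**Remark 7.2.** Singletons $F$ do not suffice. On $\mathbb R$, take $h=I_{\{-1,1\}}$ and $k=|\cdot|$. Then $M=\mathbb R$ and $\min(\mathcal P)=1$, while $d(\{x\})\le0$ for all $x$.

A norm estimate cannot replace the qualification condition either. For $h=I_{-C}$ and $k=I_D$, with $C,D$ as in Example 6.4, the value of $(\mathcal P)$ is $+\infty$ and that of $(\mathcal Q)$ is $0$.
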